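# Exact Inference via Partial Sum-of-Squares: Which Regions, and How Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Sum-of-Squares (PSOS) relaxations, introduced by Erdogdu, Deshpande and Montanari for MAP inference, impose the Sum-of-Squares constraints only inside chosen regions of a graphical model. We ask which regions make the relaxation exact, and how few suffice. We answer both questions for zero-field binary models on graphs with no $K_5$ minor, and in particular on planar graphs. The relaxation is exact for all couplings if and only if every chordless cycle can be triangulated by triangles that lie inside regions. This criterion is the same for every degree $d\ge 4$ and for a simple linear program. On every such graph, a junction tree is the smallest exact choice up to an absolute constant. The grid with $n$ vertices therefore needs $\Theta(n^{3/2})$ triangles. Below this threshold, the best worst-case gap achievable with $Kn$ triangles is $\Theta(n/K)$. Any fixed choice of linear size has a gap of order $n$ on the Gaussian spin glass, with high probability. In contrast, $10n$ triangles suffice for any zero-field planar instance if they are chosen after seeing the couplings.

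## 1 Introduction

Convex relaxations are a standard tool for inference in graphical models, because they can certify that a configuration is optimal. For a pairwise binary model on a graph $G=(V,E)$ with $n$ vertices, the maximum a posteriori (MAP) problem is to compute

$$
\mathrm{OPT}(\theta)=\max_{x\in\{\pm1\}^V}\ \sum_{ij\in E}\theta^{\rm e}_{ij}x_ix_j+\sum_{i\in V}\theta^{\rm v}_ix_i .
$$

The $\theta^{\rm e}_{ij}$ are the couplings and the $\theta^{\rm v}_i$ are the fields. The model is *zero-field* if $\theta^{\rm v}=0$.

Generalized belief propagation (GBP) [YFW05] keeps track of joint distributions on a chosen family of vertex sets, called regions. Erdogdu, Deshpande and Montanari [EDM17] carried this idea over to the Sum-of-Squares (SOS) hierarchy. Related relaxations were developed in [BGWA18, CLMP21, CMP22].

The evidence in [EDM17] concerns two very different choices of regions. Their experiments on grids use about $2n$ small triangles, and found the optimum whenever it could be checked. Their theorem gives exactness for zero-field models without a $K_5$ minor, provided each chordless cycle lies in a single region. A grid has chordless cycles with $\Omega(n)$ vertices, so such regions contain $\Theta(n^3)$ triples. It is natural to ask where, between these extremes, exactness begins.

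Several upper bounds are known. The full degree-4 relaxation is exact precisely on graphs with no $K_5$ minor [Lau04]. On these graphs a linear program (LP) with $O(n^2)$ triangle inequalities is also exact, and $O(n)$ suffice for series-parallel graphs [Bar93, NMN17]. Triangulating a cycle is the usual way to enforce its constraints [SCL12], and together with nested dissection [Geo73] this gives $O(n^{3/2})$ triangles on the grid.

The closest lower bounds concern more special constructions. Hoffman, Martin and Rose [HMR73] showed that nested dissection has optimal order among chordal completions of the grid. Gouveia, Laurent, Parrilo and Thomas [GLPT12] showed that a hierarchy built from products of edge variables needs level $\lceil \ell/4\rceil$ on a cycle of length $\ell$. We know of no earlier characterization, or superlinear lower bound, for arbitrary regions.

Our contributions are the following.

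**Tightness criterion.** In Section 2 we characterize the exact choices of regions on graphs with no $K_5$ minor. Only the triples contained in regions matter. Neither semidefiniteness nor a higher degree turns an inexact choice into an exact one.

**Optimality of junction trees.** In Section 3.1 we determine the smallest size of an exact relaxation on each such graph, up to an absolute constant. The lower bound allows regions of any size and shape, contiguous or not.

**Instance-dependent regions.** In Section 3.2 we show that every zero-field planar instance is solved exactly using at most $10n$ triangles adapted to it.

**Grids and spin glasses.** In Section 4 we find the optimal trade-off between size and accuracy on the grid. We also show that the relaxation used in the experiments of [EDM17] is inexact on large Gaussian spin glasses, with high probability.

## 2 Tight Coverings

Throughout, $G$ is simple and has no isolated vertices. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

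A *covering* is a family $\mathcal R$ of subsets of $V$, the regions, such that each edge lies in a region. A set is *covered* if it is contained in a region.

Fix $d\in\{4,6,\dots,\infty\}$. The relaxation of degree $d$ has a number $X(S)$ for each covered $S$ with $|S|\le d$, and a vector $\sigma_S$ for each covered $S$ with $|S|\le d/2$. Writing $X_{ij}=X(\{i,j\})$ and $X_i=X(\{i\})$, it reads

$$
\begin{aligned}
\text{maximize}\quad&\sum_{ij\in E}\theta^{\rm e}_{ij}X_{ij}+\sum_{i\in V}\theta^{\rm v}_iX_i,\\
\text{subject to}\quad&X(\emptyset)=1,\qquad \langle\sigma_S,\sigma_T\rangle=X(S\triangle T)\ \text{ whenever $S\cup T$ is covered.}
\end{aligned}
\tag{2.1}
$$

We denote its value by $\mathrm{PSOS}(d)$. For $d=4$ this is the convex program of [EDM17], with no restriction on the dimension of the vectors.

For zero-field models we also use a linear program with the same objective, whose value we denote by $\mathrm{TRI}$. It has a variable $X_{ij}\in[-1,1]$ for each covered pair. Its constraints are the triangle inequalities

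$$
(1-sX_{ij})+(1-s'X_{jk})\ \ge\ 1-ss'X_{ik},\qquad \{i,j,k\}\text{ covered},\quad s,s'\in\{\pm1\}.
\tag{2.2}
$$

In (2.1), the difference of the two sides of (2.2) equals $\frac14\|\sigma_\emptyset-s\sigma_{ij}-s'\sigma_{jk}+ss'\sigma_{ik}\|^2$. Hence

$$
\mathrm{OPT}\le \mathrm{PSOS}(\infty)\le \mathrm{PSOS}(d)\le \mathrm{PSOS}(4)\le \mathrm{TRI}.
\tag{2.3}
$$

We prove all positive results for $\mathrm{TRI}$ and all negative results for $\mathrm{PSOS}(\infty)$. They therefore also apply to the LP associated with GBP, which optimizes over consistent distributions on the regions. Indeed, that LP implies (2.2). Conversely, with $x_S=\prod_{i\in S}x_i$, a feasible point for $d=\infty$ gives the consistent distributions

$$
b_R(x)=2^{-|R|}\sum_{S\subseteq R}X(S)x_S=\Big\|2^{-|R|}\sum_{S\subseteq R}x_S\sigma_S\Big\|^2 .
$$

### 2.1 Tightness criterion

Draw a cycle of $G$ as a convex polygon. A *covered triangulation* is a triangulation of this polygon by noncrossing diagonals in which every triangle is a covered set. The diagonals need not be edges of $G$, and no extra vertices are allowed.

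**Theorem 1.** *Let $G$ have no $K_5$ minor, let $\mathcal R$ be a covering, and let $d\in\{4,6,\dots,\infty\}$. The following are equivalent.*

1. *$\mathrm{PSOS}(d)=\mathrm{OPT}$ for every zero-field $\theta$.*
2. *$\mathrm{TRI}=\mathrm{OPT}$ for every zero-field $\theta$.*
3. *Every chordless cycle of $G$ has a covered triangulation.*
4. *Every cycle of $G$ has a covered triangulation.*

We call such a covering *tight*. The tightness theorem of [EDM17] is the case in which each chordless cycle lies in one region, and our proof of sufficiency is essentially theirs.

The new implication is $1\Rightarrow4$, which holds for every graph (see Appendix A). Given a cycle with no covered triangulation, we construct moments that violate one of its cycle inequalities. They decay so quickly that the normalized Gram matrix is diagonally dominant. The same mechanism underlies the tropical description of the semidefinite cone [Yu15]. In a different setting, where the constraint language is fixed and the graph is arbitrary, Thapper and Živný [TZ18] also found that semidefinite hierarchies give no advantage for exact solvability.

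It is essential that (2.1) constrains inner products only inside regions. Our lower bounds concern these relaxations, and not arbitrary extended formulations.

## 3 Size of Tight Coverings

Let $N_p(\mathcal R)$ be the number of nonempty covered sets with at most $p$ elements. The degree-4 relaxation has $N_2+1$ Gram vectors. By Theorem 1, a tight covering remains tight when it is replaced by its covered pairs and triples, and the resulting program has $\Theta(N_3)$ constraints.

### 3.1 Choosing regions from the graph

A *junction tree*, or tree decomposition, is a tree whose nodes carry vertex sets called bags. Each edge of $G$ lies in a bag, and the bags containing any given vertex form a subtree.

The bags satisfy condition 4 of Theorem 1. To see this, join two vertices whenever they share a bag. The resulting graph is chordal and each of its cliques lies in a bag, so any cycle can be triangulated by repeatedly splitting it along chords.

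A tight covering need not come from a junction tree. Nevertheless, other coverings cannot save more than a constant factor (see Appendix B for the proof).

**Theorem 2.** *Every graph with no $K_5$ minor has a junction tree whose bags $B$ satisfy*

$$
\sum_B|B|^2\le C\,N_2(\mathcal R),\qquad \sum_B|B|^3\le C\,N_3(\mathcal R)
$$

*for every tight covering $\mathcal R$. In particular, these bags minimize both $N_2$ and $N_3$ among tight coverings, up to the absolute factor $C$.*

On the $\sqrt n\times\sqrt n$ grid, nested dissection gives $\sum|B|^2=O(n\log n)$ and $\sum|B|^3=O(n^{3/2})$ [Geo73]. Every chordal completion of the grid has $\Omega(n\log n)$ edges and a clique of size at least $\sqrt n$ [HMR73]. Theorem 2 therefore gives

$$
\min_{\mathcal R\text{ tight}}N_2(\mathcal R)=\Theta(n\log n),\qquad \min_{\mathcal R\text{ tight}}N_3(\mathcal R)=\Theta(n^{3/2}).
\tag{3.1}
$$

### 3.2 Choosing regions from the instance

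In practice, regions are often added in response to the instance at hand [SMG+08, SCL12]. On planar graphs, linearly many well-chosen regions are always enough.

**Theorem 3.** *Let $G$ be planar and let $\theta$ be zero-field. There is a covering consisting of the edges of $G$ and at most $10n$ triples for which $\mathrm{TRI}=\mathrm{OPT}$ at $\theta$.*

By (3.1), seeing the couplings saves a factor of order $\sqrt n$ on the grid. The covering is produced by the following procedure, which is analyzed in Appendix C. A closed walk is *frustrated* if it has an odd number of negative couplings.

> **Algorithm 1: Shortcut the frustrated walks**
>
> **Input:** a plane graph $G$ and couplings $\theta^{\rm e}$.
>
> 1. Find an optimal fractional packing of noncrossing frustrated closed walks.
> 2. Set $U=V$ and $\mathcal R=E$.
> 3. While $U\neq\emptyset$:
>    - choose $v\in U$ that is next to at most five other vertices along the walks;
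>    - add $\{v,u,u'\}$ to $\mathcal R$ for every pair $u,u'$ of these vertices;
>    - erase $v$ from $U$ and from every walk.
>
> **Output:** $\mathcal R$.

The first step already computes $\mathrm{OPT}$. Thus Theorem 3 bounds the size of a certificate, and does not give a faster MAP algorithm.

## 4 Two-Dimensional Grids

In this section $G$ is the $\sqrt n\times\sqrt n$ grid. The plaquette and triangle coverings considered in [EDM17] have $N_3\le 9n$.

These coverings already fail on the $3\times3$ grid. Give one boundary edge the coupling $-1$, the other boundary edges $+1$, and the four inner edges $0$. Then $\mathrm{OPT}=6$, whereas $\mathrm{PSOS}(\infty)\ge4+2\sqrt2$. This is Lemma 1 in Appendix B, applied with four arcs of two vertices each.

### 4.1 Size versus accuracy

**Theorem 4.** *(a) Let $1\le K\le c\sqrt n$. For every covering with $N_3\le Kn$, there is a zero-field model with couplings in $\{0,\pm1\}$ such that*

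$$
\mathrm{PSOS}(\infty)-\mathrm{OPT}\ge c\,n/K .
$$

*(b) For every integer $1\le K\le\sqrt n$, there is a covering with $N_3\le CKn$ such that every zero-field model with couplings in $[-1,1]$ satisfies*

$$
\mathrm{TRI}-\mathrm{OPT}\le 2n/K .
$$

Thus, with a budget of $M$ triples and $Cn\le M\le cn^{3/2}$, the best worst-case gap is $\Theta(n^2/M)$. It is still of order $\sqrt n$ at $M=cn^{3/2}$, and it vanishes at $M=Cn^{3/2}$.

Part (b) is the familiar device of cutting a planar graph into pieces [Bak94]. Part (a) shows that long-range regions and semidefinite constraints improve on it by at most a constant factor.

### 4.2 Ising spin glass

The obstructions behind Theorem 4 also occur in random instances.

**Theorem 5.** *Fix $\varsigma\ge0$, and let $\theta^{\rm e}_{ij}\sim\mathsf N(0,1)$ and $\theta^{\rm v}_i\sim\mathsf N(0,\varsigma^2)$ be independent. There is $C=C(\varsigma)$ such that, for $2\le K\le c\sqrt n$ and every fixed covering with $N_3\le Kn$,*

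$$
\mathbb P\Big\{\mathrm{PSOS}(\infty)-\mathrm{OPT}\ge nK^{-CK}\Big\}\ \ge\ 1-\exp\big(-nK^{-CK}\big).
$$

Theorems 4 and 5 are proved in Appendix D. In particular, every fixed covering with $N_3=o(n\log n/\log\log n)$ is inexact with probability tending to one.

Theorem 5 includes the two Gaussian ensembles tested in [EDM17]. It does not contradict those experiments, which report values after rounding on grids with at most 900 vertices. Our constants say nothing at that size. The theorem does rule out asymptotic exactness of the relaxation as their explanation.

For the zero-field spin glass, the size needed for exactness with high probability lies between the orders $n\log n/\log\log n$ and $n^{3/2}$. We leave its determination open.

## A Proof of Theorem 1

The *cycle inequalities* of a cycle $\Gamma$ are

$$
\sum_{e\in\Gamma}(1-s_eX_e)\ge2\qquad\text{for all signs }s_e\in\{\pm1\}\text{ with }\prod_{e\in\Gamma}s_e=-1 .
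\tag{A.1}
$$

We use the following result.

**Theorem 6** (Barahona and Mahjoub [BM86]). *If $G$ has no $K_5$ minor, the convex hull of the vectors $(x_ix_j)_{ij\in E}$, $x\in\{\pm1\}^V$, is defined by the bounds $|X_e|\le1$ and the cycle inequalities of the chordless cycles.*

*Proof of Theorem 1.* The implication $4\Rightarrow3$ is trivial, and $2\Rightarrow1$ follows from (2.3).

For $3\Rightarrow2$, take a covered triangulation of a chordless cycle. Some triangle contains two consecutive sides $ij,jk$, with signs $s,s'$. Replace them by the side $ik$ with sign $ss'$. This preserves the product of the signs, and by (2.2) it does not increase the left side of (A.1). Repeating, we reach a single triangle, where (A.1) is (2.2). Theorem 6 now gives $\mathrm{TRI}=\mathrm{OPT}$.

It remains to prove $1\Rightarrow4$. Suppose that the cycle $\Gamma=(1,2,\dots,\ell)$ has no covered triangulation. Put coupling $+1$ on the edges $\{i,i+1\}$ for $i<\ell$, coupling $-1$ on $\{1,\ell\}$, and $0$ elsewhere. Then $\mathrm{OPT}=\ell-2$. We show that $\mathrm{PSOS}(\infty)>\ell-2$.

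**Step 1: an order on each region.** For $1\le i<j\le\ell$, write $i\prec j$ if $j=i+1$ or if the polygon $(i,i+1,\dots,j)$ has a covered triangulation. By assumption, $1\not\prec\ell$.

If $i\prec j\prec k$ and $\{i,j,k\}$ is covered, gluing the two triangulations to this triangle gives $i\prec k$. Hence $\prec$ is a strict partial order on each covered set $S\subseteq[\ell]$. Let $\operatorname{top}(S)$ be the set of maximal elements of $S$, and define

$$
w(S)=\sum_{i\in\operatorname{top}(S)}2^i .
$$

Let $\mathcal A$ be the family of covered antichains, including $\emptyset$. The function $w$ is injective on $\mathcal A$.

Suppose that $A,B\in\mathcal A$ and that $A\cup B$ is covered. We claim that $w(A\cup B)\ge w(A)$. Put $A'=\operatorname{top}(A\cup B)$, assume $A'\ne A$, and let $a$ be the largest integer in $A\triangle A'$. If $a\in A$, then $a\prec b$ for some $b\in A'$. We have $b>a$, and $b\notin A$ because $A$ is an antichain. This contradicts the choice of $a$. So $a\in A'$, which gives $w(A')>w(A)$.

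By symmetry and injectivity,

$$
w(A\cup B)\ \ge\ \max\{w(A),w(B)\}\ \ge\ \tfrac12\big(w(A)+w(B)+1\big)\qquad\text{if }A\ne B .
\tag{A.2}
$$

**Step 2: Gram vectors.** Let $\varepsilon=|\mathcal A|^{-2}<1$ and $\mu(S)=\varepsilon^{w(S)}$. Define a symmetric matrix indexed by $\mathcal A$ by setting $M_{AB}=\mu(A\cup B)$ if $A\cup B$ is covered, and $M_{AB}=0$ otherwise. By (A.2),

$$
0\le \frac{M_{AB}}{\sqrt{M_{AA}M_{BB}}}\le\sqrt\varepsilon=\frac1{|\mathcal A|}\qquad\text{for }A\ne B .
$$

After rescaling to unit diagonal, $M$ is diagonally dominant. It is therefore the Gram matrix of some vectors $(v_A)_{A\in\mathcal A}$.

Set $v_S=v_{\operatorname{top}(S)}$ for every covered $S\subseteq[\ell]$. If $S\cup T$ is covered, it has the same maximal elements as $\operatorname{top}(S)\cup\operatorname{top}(T)$. Hence

$$
\langle v_S,v_T\rangle=\mu(S\cup T)\qquad\text{whenever $S\cup T$ is covered.}
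\tag{A.3}
$$

**Step 3: spin variables.** Take commuting indeterminates $z_1,\dots,z_\ell$ with $z_i^2=z_i$, and write $z_S=\prod_{i\in S}z_i$. On the span of the $z_S$ with $S$ covered, define linear maps by $L(z_S)=\mu(S)$ and $v(z_S)=v_S$.

Put $x_i=1-2z_i$ for $i\in\Gamma$ and $x_i=1$ for all other vertices, so that $x_i^2=1$. For covered $S\subseteq V$, let

$$
\sigma_S=v(x_S),\qquad X(S)=L(x_S).
$$

If $S\cup T$ is covered, then (A.3) and bilinearity give $\langle\sigma_S,\sigma_T\rangle=L(x_Sx_T)=X(S\triangle T)$. Also $X(\emptyset)=1$. So this point is feasible for $d=\infty$.

**Step 4: the objective.** Write $\mu_i=\mu(\{i\})\in(0,1)$. For an edge $ij$ of $\Gamma$ we have $X_{ij}=1-2\mu_i-2\mu_j+4\mu(\{i,j\})$. Since $i\prec i+1$, we have $\mu(\{i,i+1\})=\mu_{i+1}$. Since $1\not\prec\ell$, we have $\mu(\{1,\ell\})=\mu_1\mu_\ell$. Therefore

$$
\begin{aligned}
\sum_{i<\ell}X_{i,i+1}-X_{1\ell}
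&=(\ell-1-2\mu_1+2\mu_\ell)-(1-2\mu_1-2\mu_\ell+4\mu_1\mu_\ell)\\
&=\ell-2+4\mu_\ell(1-\mu_1)\ >\ \ell-2 .\qquad\square
\end{aligned}
$$

## B Proof of Theorem 2

We first show that a grid minor forces many covered sets. We then build a junction tree whose cost can be charged to grid minors, in such a way that each covered set is charged a bounded number of times.

### B.1 Hidden cycles

Call a cycle *hidden* if its vertices can be split into four nonempty consecutive arcs such that no region meets three of them. Its *test parameters* are:

- coupling $-1$ on the cycle edge between the fourth and first arcs, and $+1$ on the other cycle edges;
- coupling $0$ on all other edges that touch the cycle;
- field $0$ on its vertices.

**Lemma 1.** *If $\theta$ agrees with the test parameters of $q$ vertex-disjoint hidden cycles, then $\mathrm{PSOS}(\infty)-\mathrm{OPT}\ge(2\sqrt2-2)\,q$.*

*Proof.* We start from the vectors that attain Tsirelson's bound [Tsi80]. Let $u_1,\dots,u_4$ be unit vectors in a plane, at angles $0,\pi/4,\pi/2,3\pi/4$. Let $u_\emptyset$ be a unit vector orthogonal to that plane. For $a\neq b$, choose a unit vector $u_{ab}$, also orthogonal to the plane, with $\langle u_{ab},u_\emptyset\rangle=\langle u_a,u_b\rangle$. Then

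$$
\langle u_P,u_{P'}\rangle=\langle u_{P\triangle P'},u_\emptyset\rangle\qquad\text{for }P,P'\subseteq[4]\text{ with }|P\cup P'|\le2 .
$$

Let the cycles be $\Gamma_1,\dots,\Gamma_q$, and let $x^*$ be optimal for the model on the set $V_0$ of remaining vertices. For covered $S$, let $P_j(S)\subseteq[4]$ list the arcs of $\Gamma_j$ that contain an odd number of elements of $S$. Define

$$
\sigma_S=x^*_{S\cap V_0}\;u_{P_1(S)}\otimes\dots\otimes u_{P_q(S)},\qquad X(S)=\langle\sigma_S,\sigma_\emptyset\rangle .
$$

A covered set meets at most two arcs of each cycle, and $P_j(S\triangle T)=P_j(S)\triangle P_j(T)$. Hence (2.1) holds.

A cycle edge inside an arc contributes $1$ to the objective, and each of the four cycle edges between arcs contributes $1/\sqrt2$. So $\Gamma_j$ contributes $|\Gamma_j|-4+2\sqrt2$, compared with $|\Gamma_j|-2$ in $\mathrm{OPT}$. The contribution of $V_0$ is the same in both. $\square$

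### B.2 Covered sets forced by a grid minor

A grid minor consists of disjoint connected vertex sets, called branch sets, one for each position of a grid. Adjacent positions have adjacent branch sets. A row or column of the minor is the union of the corresponding branch sets.

We identify an edge set $H$ with the subgraph it spans. For $F\subseteq H$, let $\partial_HF$ be the set of vertices incident with both $F$ and $H\setminus F$, and write $\partial F=\partial_EF$. A *hierarchy* on $H$ is a rooted binary tree whose leaves are the edges of $H$. Each node is identified with the set of leaves below it. The *branchwidth* $\operatorname{bw}(H)$ is the minimum, over hierarchies, of the largest value of $|\partial_HF|$ at a node $F$.

We need three known facts.

- Branchwidth does not increase under taking minors [RS91].
- The $k\times k$ grid has branchwidth $k$ for $k\ge2$ [RS91].
- There is $\alpha>0$ such that every graph with no $K_5$ minor and branchwidth at least $t$ has a grid minor of side $\lfloor\alpha t\rfloor$. This is proved in [DH08] for treewidth, and branchwidth is at most treewidth plus one [RS91].

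**Lemma 2.** *Let $G$ have no $K_5$ minor, let $\mathcal R$ be tight, and fix a grid minor of side $5k$, where $k\ge4$. For $p=2,3$ there is a family $\mathcal Q_p$ of at least $k^p/24$ covered $p$-element subsets of the union of the branch sets, with the following property. If a connected vertex set $D$ contains a member of $\mathcal Q_p$, then either $D$ has at least $k/4$ neighbors outside $D$, or $\operatorname{bw}(G[D])\ge k/4$.*

*Proof.* Consider the $k^4$ rectangles whose left and bottom coordinates lie in $(k,2k]$ and whose right and top coordinates lie in $(3k,4k]$. The boundary of each rectangle lifts to a cycle of $G$ through the corresponding branch sets. Split this cycle into four arcs, one for each side, assigning each corner to one of its two sides. By Lemma 1 the cycle is not hidden, so some covered triple meets three arcs. Two vertices of this triple belong to opposite sides.

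Choose such a triple and pair for each rectangle, and let $\mathcal Q_3$ and $\mathcal Q_2$ be the resulting families. Once the vertices of a $p$-element set are assigned to distinct sides, they determine $p$ of the four coordinates. There are at most 24 assignments, so each set is chosen for at most $24k^{4-p}$ rectangles. Thus $|\mathcal Q_p|\ge k^p/24$.

Now let $D$ be connected and contain a member of $\mathcal Q_p$. Then $D$ contains vertices $u,u'$ whose grid positions lie in $(k,4k]^2$ and are at $\ell_\infty$-distance greater than $k$. For $1\le r\le k-1$, let *ring $r$* be the union of the branch sets at distance exactly $r$ from the position of $u$.

We claim that ring $r$ separates $u$ from $u'$ in $G$. The branch sets at distance less than $r$ have a connected union, which we call the inside. So do those at distance greater than $r$, because the whole square of radius $r+1$ lies in the grid. We call their union the outside. Split the ring into three consecutive arcs, each containing the midpoint of a side. These arcs are adjacent to each other, to the inside, and to the outside. A path from the inside to the outside avoiding the ring would complete a $K_5$ minor. This proves the claim, and so $D$ meets every ring.

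Suppose that $D$ has fewer than $k/4$ neighbors outside $D$. A connected set that meets $D$ and avoids these neighbors is contained in $D$. There are $\lfloor k/2\rfloor\ge k/4$ disjoint rings with $r\ge k/2$, so one of them is contained in $D$. That ring meets more than $k$ rows and more than $k$ columns. Hence more than $3k/4$ rows and more than $3k/4$ columns are contained in $D$. They form a grid minor of $G[D]$, and so $\operatorname{bw}(G[D])\ge k/4$. $\square$

### B.3 Construction of the junction tree

Let $t_0$ be a large constant power of two, to be fixed in Section B.4. We recursively partition $E$ into *pieces*, starting from the piece $E$. For a piece $H$, let $b=|\partial H|$ and $w=\operatorname{bw}(H)$, and fix an optimal hierarchy on $H$. To *split $H$ at* a non-leaf node $F$ means to partition $H$ into the two children of $F$ and the set $H\setminus F$, which is omitted if empty. There are three cases.

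**Case 0: $w<t_0$ and $b\le10t_0$.** Refine $H$ down to single edges by its hierarchy, and stop. This creates fewer than $2|H|$ pieces, each with boundary size at most $11t_0$.

**Case 1: $b>10\max(w,t_0)$.** For each vertex of $\partial H$, put a mark on one incident edge of $H$. Split at a minimal node carrying more than $b/2$ marks. This node is not a leaf, since an edge carries at most two marks. Each part carries at most $b/2$ marks.

A boundary vertex of a part $H_i$ either lies in $\partial_HH_i$, or lies in $\partial H$ and has its mark in $H_i$. Hence $|\partial H_i|\le0.6b$ and $\sum_i|\partial H_i|\le b+3w\le1.3b$. For $p=2,3$, it follows that

$$
\sum_i|\partial H_i|^p\le0.78\,b^p .
$$

**Case 2: $w\ge t_0$ and $b\le10w$.** Let $t$ be the power of two with $t\le w<2t$. Split at a minimal node $F$ with $\operatorname{bw}(F)\ge t$. We call $F$ a *cell* of *scale* $t_F=t$. It satisfies

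$$
t\le\operatorname{bw}(F)<2t,\qquad|\partial F|\le b+w\le22t .
\tag{B.1}
$$

Each of the parts also has boundary size at most $22t$. Both children of $F$ have branchwidth less than $t$, so no further cell of scale $t$ is created inside $F$. Consequently, cells of the same scale are edge-disjoint.

The pieces form a rooted tree whose leaves are the edges of $G$. Give each leaf the bag consisting of its two endpoints. Give every other piece the union of the boundaries of its children. The bags containing a vertex $v$ are exactly those on the minimal subtree joining the edges incident with $v$. So this is a junction tree.

Let $\Phi_p$ be the sum of $|\partial H|^p$ over all pieces. The root has empty boundary, and the three cases give

$$
\Phi_p\le 2|E|(11t_0)^p+0.78\,\Phi_p+3\sum_{\text{cells }F}(22t_F)^p .
$$

Each piece has at most three children, and therefore

$$
\sum_B|B|^p\le9\Phi_p+8|E|\le C\Big(|E|+\sum_{\text{cells }F}t_F^{\,p}\Big).
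\tag{B.2}
$$

### B.4 Charging the cells

Since $|E|\le N_p(\mathcal R)$, it remains to bound the last sum in (B.2). The *interior* of a cell $F$ is the set of its vertices outside $\partial F$. Cells of the same scale have disjoint interiors.

We first find a grid minor in the interior of a cell of scale $t$, using an argument from [Epp14]. Set

$$
h=\lceil88/\alpha\rceil,\qquad\beta=\frac{\alpha}{20h},\qquad k=\Big\lfloor\frac{\lfloor\alpha t\rfloor}{10h}\Big\rfloor .
$$

Fix $t_0$ so that $k\ge\max(4,\beta t)$ for all $t\ge t_0$.

By (B.1), the cell has a grid minor of side $\lfloor\alpha t\rfloor$, which contains $h^2$ disjoint subgrids of side $10k$. In one of them, at most $22t/h^2\le5k$ branch sets meet $\partial F$. At least $5k$ rows and $5k$ columns of this subgrid avoid $\partial F$. They give a grid minor of side $5k$ in the interior. Let $\mathcal Q_p(F)$ be the family that Lemma 2 provides for it. Then $|\mathcal Q_p(F)|\ge(\beta t)^p/24$.

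Suppose that $S\in\mathcal Q_p(F)\cap\mathcal Q_p(F')$ for two distinct cells. Their scales differ, say $t_{F'}<t_F$. A grid minor is connected, so $S$ lies in one component $D$ of the subgraph induced by the interior of $F'$. All edges incident with $D$ belong to $F'$. Hence the neighbors of $D$ outside $D$ lie in $\partial F'$, and $\operatorname{bw}(G[D])<2t_{F'}$. Lemma 2, applied to the grid minor in $F$, now gives

$$
22\,t_{F'}\ge\beta t_F/4 .
$$

Thus the cells whose families contain $S$ have distinct scales, all powers of two within a factor $88/\beta$ of one another. Their number is bounded by an absolute constant. It follows that

$$
\sum_{\text{cells }F}t_F^{\,p}\le C\sum_{\text{cells }F}|\mathcal Q_p(F)|\le C'N_p(\mathcal R).
$$

The junction tree does not depend on $p$ or $\mathcal R$, so (B.2) proves the theorem. $\square$

## C Proof of Theorem 3

We may treat components separately, so assume that $G$ is connected. Fix a straight-line plane drawing. Write $\theta_e$ for the coupling of $e$ and $s_e$ for its sign, with $s_e=1$ if $\theta_e=0$. A configuration $x$ *violates* $e=ij$ if $s_ex_ix_j=-1$. Its objective value is $\sum_e|\theta_e|$ minus twice the total weight $|\theta_e|$ of the violated edges.

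Let $T$ be the set of faces whose boundary walk has an odd number of negative edges. A $T$-join is an edge set of the dual graph whose odd-degree vertices are exactly $T$. By planar duality, the sets of violated edges are exactly the $T$-joins [Had75]. For a set $A$ of faces, let $\delta(A)$ be the set of edges with exactly one side in $A$. Call $A$ *odd* if $|A\cap T|$ is odd.

**Theorem 7** (Edmonds and Johnson [EJ73]). *For the nonnegative weights $|\theta_e|$, the minimum weight of a $T$-join equals the maximum of $\sum_{A\text{ odd}}\lambda_A$ over all $\lambda\ge0$ satisfying $\sum_{A:\,e\in\delta(A)}\lambda_A\le|\theta_e|$ for every $e$.*

For an optimal $\lambda$ we therefore have

$$
\mathrm{OPT}=\sum_e|\theta_e|-2\sum_A\lambda_A .
\tag{C.1}
$$

**Step 1: uncrossing.** By a standard argument, we may assume that any two sets in the support of $\lambda$ are nested or disjoint. Indeed, after taking complements, all the sets avoid one fixed face. Among such optimal solutions, minimize $\sum_A\lambda_A|A|\,|A^c|$. Suppose that $A,A'$ in the support intersect and are incomparable. Then either $A\cap A'$ and $A\cup A'$ are both odd, or $A\setminus A'$ and $A'\setminus A$ are both odd. Moving a little weight from $A,A'$ to that pair preserves feasibility and optimality. It strictly decreases the minimized quantity, a contradiction.

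**Step 2: disjoint curves.** Draw small disjoint discs around the vertices, each meeting only the incident edges. For $A$ in the support, let $O_A$ be the open set consisting of the faces in $A$ and the interiors of the edges with both sides in $A$. Choose numbers $\rho_A>0$, sufficiently small relative to the drawing and the discs, that strictly decrease with $|A|$.

The points at distance exactly $\rho_A$ from the complement of $O_A$ form finitely many disjoint simple closed curves. Outside the discs, these curves consist of one segment alongside each edge of $\delta(A)$. Since $A$ is odd, $\delta(A)$ has an odd number of negative edges. Hence one of the curves, say $\gamma_A$, follows a frustrated closed walk $W_A$. This walk uses only edges of $\delta(A)$, each at most once.

The curves $\gamma_A$ are pairwise disjoint. If $A\cap A'=\emptyset$, they lie in disjoint open sets. If $A\subsetneq A'$, every point of $\gamma_A$ is at distance at least $\rho_A>\rho_{A'}$ from the complement of $O_{A'}$. The walks $W_A$, with weights $\lambda_A$, are the packing used in Algorithm 1.

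**Step 3: the algorithm can always proceed.** For $U\subseteq V$, let $W_A|_U$ be the cyclic sequence obtained from $W_A$ by erasing the vertices outside $U$. Let $H_U$ be the simple graph on $U$ that joins distinct vertices if they are consecutive in some $W_A|_U$.

For each edge of $H_U$, choose an arc of some $\gamma_A$ that joins the two corresponding discs and otherwise avoids the discs of $U$. These arcs are pairwise disjoint. So $H_U$ is planar, and it has a vertex of degree at most five.

Algorithm 1 therefore terminates, after adding at most $\binom52n=10n$ triples. Any two distinct vertices that are ever consecutive on a walk are covered: they either form an edge of $G$, or lie in a triple added when they became consecutive.

**Step 4: exactness.** Let $X$ be feasible for the linear program of this covering, and put $X_{ii}=1$. Inequality (2.2) also holds when some indices coincide, because $|X_{ij}|\le1$.

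Fix $A$, and follow the sum $\sum_{e\in W_A}(1-s_eX_e)$ through the algorithm. When $v$ is erased from $U$, remove its occurrences in the walk one at a time. Each removal replaces two consecutive sides by one, whose sign is the product of their signs. The three vertices involved are $v$ and two vertices that equal $v$ or are adjacent to it in $H_U$. Thus (2.2) applies. The sum does not increase, and the product of all the signs remains $-1$.

Stop when only one occurrence of one vertex $i$ remains. The sum is then $1+X_{ii}=2$. Consequently $\sum_{e\in W_A}(1-s_eX_e)\ge2$. All the terms $1-s_eX_e$ are nonnegative, so

$$
\sum_e|\theta_e|(1-s_eX_e)\ \ge\ \sum_A\lambda_A\sum_{e\in W_A}(1-s_eX_e)\ \ge\ 2\sum_A\lambda_A .
$$

By (C.1), this says that $\sum_e\theta_eX_e\le\mathrm{OPT}$. $\square$

## D Proofs of Theorems 4 and 5

Let $k=\lceil3072K\rceil$. We take $c$ small enough that $K\le c\sqrt n$ implies $4k\le\sqrt n$. Fix $\lfloor\sqrt n/(4k)\rfloor^2\ge n/(64k^2)$ disjoint boxes of side $4k$ in the grid.

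**Lemma 3.** *If $N_3(\mathcal R)\le Kn$, there are at least $n/(128k)$ vertex-disjoint hidden cycles. Each has length at most $16k$ and lies, together with its neighbors, in one box. Each box contains at most $k$ of them.*

*Proof.* In each box use coordinates $[4k]^2$. Choose $a,b$ uniformly from the integers in $(k,2k]$ and $a',b'$ uniformly from those in $(2k,3k]$, all independently. Consider the boundaries of the $k$ nested rectangles

$$
[a-j,\,a'+j]\times[b-j,\,b'+j],\qquad j=0,\dots,k-1 .
$$

These are disjoint cycles with coordinates in $[2,4k-1]$. Over all boxes there are at least $n/(64k)$ of them. Split each cycle into four arcs by removing from each side its last corner in clockwise order.

Fix $j$ and a triple in the box. There are 24 ways to assign its vertices to three distinct sides. Each assignment prescribes the values of three independent coordinates. So the triple meets three arcs with probability at most $24/k^3$.

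A cycle is hidden unless some covered triple meets three of its arcs, and each triple lies in at most one box. The expected number of cycles that are not hidden is therefore at most

$$
Kn\cdot k\cdot\frac{24}{k^3}\le\frac{n}{128k}.
$$

Some choice of the coordinates thus leaves at least $n/(128k)$ hidden cycles. $\square$

*Proof of Theorem 4.* For (a), use the test parameters of the cycles in Lemma 3, and set all other parameters to zero. Lemma 1 gives a gap of at least $(2\sqrt2-2)n/(128k)\ge cn/K$.

For (b), partition the grid into at most $4n/K^2$ boxes with sides at most $K$, cutting at most $2n/K$ edges. As regions, take the cut edges and the bags of a nested dissection of each box. Each box contributes $O(K^3)$ to $N_3$, so $N_3\le CKn$.

By Theorem 1 the linear program is exact on each box. Hence $\mathrm{TRI}$ is at most the sum of the optima of the boxes, plus $2n/K$. Now take an optimal configuration in each box and multiply it by an independent uniform sign. The cut edges contribute zero in expectation, so $\mathrm{OPT}$ is at least the sum of the optima of the boxes. $\square$

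*Proof of Theorem 5.* By Lemma 3 there are $q\ge n/(128k^2)$ hidden cycles lying in distinct boxes. They depend only on the covering. Each has at most $64k$ test parameters, and these sets of parameters are disjoint.

Call one of these cycles *active* if each of these parameters is within $1/(640k)$ of its test value. The cycles are active independently. Each is active with probability at least $p_0=(c_\varsigma/k)^{64k}$, for some $c_\varsigma\in(0,1)$ depending only on $\varsigma$. When $\varsigma=0$, the conditions on the fields hold automatically. By the Chernoff bound, the number $Y$ of active cycles satisfies

$$
\mathbb P\{Y\ge qp_0/2\}\ge1-e^{-qp_0/8}.
$$

Let $\theta'$ be obtained from $\theta$ by resetting the parameters of every active cycle to their test values. Then $\|\theta-\theta'\|_1\le Y/10$. Both $\mathrm{OPT}$ and $\mathrm{PSOS}(\infty)$ are 1-Lipschitz in this norm, since all feasible moments lie in $[-1,1]$. Applying Lemma 1 to $\theta'$, we find that the gap at $\theta$ is at least

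$$
\big(2\sqrt2-2-\tfrac15\big)Y\ge Y/2 .
$$

Finally, for $K\ge2$ we have $qp_0/8\ge nK^{-CK}$ with a suitable $C=C(\varsigma)$. $\square$
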